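# Rounds, Repeated Keys and the Communication Cost of Range Partition

Claude

*Autonomous unpublished manuscript*

**Abstract–** Range partition splits $n$ items, stored at $k$ sites, into $m$ key ranges of at most $(1+\epsilon)n/m$ items each, keeping equal keys together. If a partition with half this imbalance exists, one round of sampling solves the problem with $\tilde O(m\sqrt\kappa/\epsilon)$ bits, where $\kappa=\min\{k,\epsilon^{-2}\}$. We ask how much $r$ rounds can save, assuming that $\epsilon$ is small, $8\le k\le m/\epsilon^2$, and $n$ is known within a factor of two. The answer changes abruptly with the frequency $\phi$ of the most common key. If $\phi\le\epsilon/(2m)$, the randomized communication complexity is $\tilde\Theta(m(\kappa+\sqrt\kappa\,\epsilon^{-1/r}))$ for every $r$. If $\phi$ may be as large as $50\epsilon/m$ and $m\ge\epsilon^{-2}$, every $r$-round protocol needs $\tilde\Omega(m\sqrt\kappa/(\epsilon r^2))$ bits. In the second case, polylogarithmically many rounds save at most a polylogarithmic factor over a single round. Both lower bounds hold for arbitrary protocols and for sites of equal size.

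## 1. INTRODUCTION

A distributed job that needs ordered output first cuts the key domain into ranges, one for each machine. The largest range determines when the job finishes. Operators such as joins and aggregations also require all records with the same key to reach the same machine, so a boundary cannot pass through a key.

Vojnović, Xu and Zhou [16] analyzed how a coordinator can choose the boundaries from one round of samples. They allowed repeated keys, provided that the largest key frequency satisfies $\phi<\epsilon/m$. They regarded the problem as essentially that of computing quantiles, and left the design of efficient multi-round methods for future work. This paper addresses the following question.

> *Q) How much communication does an accurate range partition require when the coordinator may consult the sites $r$ times?*

The analogy with quantiles suggests that the factor $1/\epsilon$ in the one-round cost should fall to $\epsilon^{-1/r}$, since each round can refine the estimates of the previous one. We prove that this is the right answer when keys are light, and we determine the dependence on the number of sites.

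We then show that the analogy fails once $\phi$ exceeds $\epsilon/m$ by a constant factor. The positions available to one boundary then depend on where the previous boundary was placed, and the problem becomes sequential. Up to a constant, the frequency condition of [16] marks the point at which the value of interaction collapses.

### 1.1 Summary of Our Results

Let $\kappa=\min\{k,\epsilon^{-2}\}$. The following statements hold under the assumptions of Section 2.

1) **Light Keys:** For $\phi\le\epsilon/(2m)$ and every $r$, the cost is $\tilde\Theta(m(\kappa+\sqrt\kappa\,\epsilon^{-1/r}))$ bits. The case $m=2$ gives the round–communication tradeoff for the approximate median among $k$ sites.

2) **Repeated Keys:** For $\phi\ge50\epsilon/m$ and $m\ge\epsilon^{-2}$, the cost is $\tilde\Omega(m\sqrt\kappa/(\epsilon r^2))$ bits. One round achieves $\tilde O(m\sqrt\kappa/\epsilon)$, so the bound is tight when $r$ is polylogarithmic.

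3) **Separation from Quantiles:** In the setting of 2), with $k\le\epsilon^{-2}$, the $m$ quantiles can still be found at the cost given in 1). For constant $k$, for example, $O(\log(1/\epsilon))$ rounds find them with $\tilde O(m)$ bits. A range partition at that cost needs $\tilde\Omega(\epsilon^{-1/2})$ rounds.

The lower bounds are the main contribution. The upper bounds combine known sampling ideas.

### 1.2 Outline of the Paper

Section 2 fixes the model. Section 3 treats light keys and Section 4 treats repeated keys. Section 5 discusses earlier work and Section 6 lists what remains open. The proofs are in the Appendix.

## 2. RANGE PARTITION IN ROUNDS

Each of $k$ sites holds a multiset of keys from $[U]$. There are $n\le U$ items in total, and $R(x)$ denotes the number of items with key at most $x$. A partition is given by boundaries $b_1\le\dots\le b_{m-1}$, and range $i$ consists of the keys in $(b_{i-1},b_i]$, with $b_0=0$ and $b_m=U$. It is *$\epsilon$-accurate* if every range has at most $(1+\epsilon)n/m$ items.

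With frequent keys an accurate partition need not exist, so we use a promise.

DEFINITION 1 (RANGE PARTITION). *No key occurs more than $\phi n$ times, and an $(\epsilon/2)$-accurate partition exists. The coordinator must output an $\epsilon$-accurate partition with probability at least $2/3$.*

When $\phi\le\epsilon/(2m)$, the exact quantiles fulfil the promise. In general, any method that approximates the best possible maximum load within a factor $1+\epsilon/3$ solves this problem, so our lower bounds apply to such methods too.

In one *round*, the coordinator sends messages to any set of sites, and these sites reply simultaneously. Messages are arbitrary self-delimiting bit strings, and all parties share random coins. The *cost* of a protocol is the maximum, over all inputs, of the expected number of bits sent. We write $C_r(\phi)$ for the least cost of an $r$-round protocol.

We make the following assumptions throughout.

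- $m\ge2$, and $\epsilon$ is below a small absolute constant.
- $8\le k\le m/\epsilon^2$. For larger $k$, contacting the sites costs more than the sample itself.
- $U\ge(m/\epsilon)^c$ for a sufficiently large constant $c$.
- All parties know a number $\hat n\in[n,2n]$. Otherwise one extra round provides it.

The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors polylogarithmic in $U$. The upper bounds allow arbitrary site sizes. The lower bounds use sites of equal size and count only the replies, so they remain true if the coordinator can broadcast for free.

## 3. RANGE PARTITION WITH LIGHT KEYS

We first describe a scheme, and then state that it is optimal for every number of rounds.

### 3.1 Iterated Sampling Approach

Let $L$ be a sufficiently large multiple of $\log U$.

---

**Iterated Sampling Scheme**

Parameters: $e_l=\hat n\,\epsilon^{l/r}/(8m)$ and $h_l=\max\{1,\lfloor e_l/\sqrt{kL}\rfloor\}$.

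For each target rank $\rho=in/m$, $i\in[m-1]$, start with $lo=0$ and $hi=U$. In round $l=1,\dots,r$:

1. SAMPLE: Each site reports how many of its items are at most $lo$. Among its sorted items strictly between $lo$ and $hi$, it sends every $h_l$-th one, starting from a uniformly random offset. In round 1, all targets share one sample, and the sites also report their sizes.
2. MERGE: For $x\in[lo,hi)$, let $\hat R(x)$ be the sum of the counts plus $h_l$ times the number of sampled items that are at most $x$.
3. NARROW: The new $lo$ and $hi$ are the least $x\in[lo,hi)$ with $\hat R(x)\ge\rho-e_l$ and with $\hat R(x)\ge\rho+e_l$, respectively. If there is no such $x$, use the old $hi$.

PARTITION: Output the final values of $lo$.

---

### 3.2 Communication Cost for Light Keys

THEOREM 1. *For every $r\ge1$,*
$$C_r\!\left(\frac{\epsilon}{2m}\right)=\tilde O\!\left(m\left(\kappa+\sqrt\kappa\,\epsilon^{-1/r}\right)\right)\quad\text{and}\quad C_r\!\left(\frac{\epsilon}{2m}\right)=\Omega\!\left(m\left(\kappa+\frac{\sqrt\kappa\,\epsilon^{-1/r}}{r^5}\right)\right).$$
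*The lower bound holds even when all keys are distinct.*

The upper bound is proved in Appendix A and the lower bound in Appendix B. For $r\le\log_2(1/\epsilon)$ the factor $r^5$ is polylogarithmic. For larger $r$ the term $\kappa$ dominates. The bounds therefore match for all $r$, up to polylogarithmic factors.

### 3.3 Why is the Lower Bound not a Direct Sum?

An accurate partition need not contain approximate quantiles. Errors of $\epsilon n/m$ can accumulate from range to range, so a protocol has some freedom to move its boundaries toward keys that it already knows well.

We therefore use inputs that are hard at every target rank, and show that the probability of hitting prescribed targets is exponentially small in $m/r$. This is small enough for a union bound over all the ways in which the boundaries can drift.

## 4. RANGE PARTITION WITH REPEATED KEYS

### 4.1 Why do Quantiles not Suffice?

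The scheme of Section 3.1 finds approximate quantiles whether or not keys repeat. However, moving a quantile to the edge of a key can add $\phi n$ items to a range. Once $\phi>\epsilon/m$, this exceeds the permitted imbalance.

A partition can still be found greedily, by extending each range as far as its capacity allows. With exact counts and binary search, this takes $O(m\log U)$ rounds and $\tilde O(mk)$ bits. Alternatively, the coordinator can estimate all ranks in one round and optimize locally. We show that few rounds cannot do much better than the second method.

### 4.2 Communication Cost for Repeated Keys

The following is our main result.

THEOREM 2. *For every $\phi$, $C_1(\phi)=\tilde O(m\sqrt\kappa/\epsilon)$. If $\phi\ge50\epsilon/m$ and $m\ge100/\epsilon$, then for every $r\ge1$,*
$$C_r(\phi)=\tilde\Omega\!\left(m\left(\kappa+\frac{\sqrt\kappa\,\min\{1/\epsilon,\sqrt m\}}{r^2}\right)\right).$$
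*The lower bound hides only factors polylogarithmic in $m$.*

The upper bound is proved in Appendix A and the lower bound in Appendix C.

COROLLARY 1. *Suppose that $\phi\ge50\epsilon/m$ and $m\ge\epsilon^{-2}$. If $r$ is polylogarithmic, then $C_r(\phi)=\tilde\Theta(m\sqrt\kappa/\epsilon)$. A protocol of cost $\tilde O(m\kappa)$ needs $\tilde\Omega((\epsilon\sqrt\kappa)^{-1/2})$ rounds.*

COROLLARY 2. *Under the same conditions, a $p$-pass streaming algorithm for range partition on an unsorted stream needs $\tilde\Omega(m/(\epsilon p^3))$ bits of memory.*

Corollary 2 follows by taking $k=8$ and passing the memory state from site to site in $8p$ rounds.

### 4.3 What Makes the Problem Sequential?

The greedy boundaries follow a path, each step of which depends on the keys at the current position. This resembles pointer chasing, but the pointers are nondecreasing maps. Paths cannot cross and tend to merge, so a protocol may profit from tracing paths from guessed starting points.

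We bound this profit for a random system of such paths. However the bits that have been read are fixed, the probabilities that the unread positions are decisive have $\ell_{3/2}$ norm at most one. This limits the progress of each round of queries. We then transfer the query bound to two-party communication, and from there to $k$ sites.

## 5. RELATED WORK

Chaudhuri, Motwani and Narasayya [4] bounded the sample size for balanced partition. The paper [16] extended this to repeated keys with $\phi<\epsilon/m$ and to unequal sites. Huang, Wang, Yi and Liu [8] computed all quantiles to error $\epsilon n$ with $\tilde O(\sqrt k/\epsilon)$ communication. The sampling step of Section 3.1 appears in [9]. Our one-round upper bounds are essentially these results.

Woodruff and Zhang [17] proved an $\Omega(\min\{\sqrt k/\epsilon,\epsilon^{-2}\})$ lower bound for computing all quantiles. It does not give our bounds, because a partition reveals only $m-1$ keys.

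Narrowing an interval over several passes goes back to Munro and Paterson [11]. Lower bounds for selection based on pointer jumping are given in [2, 5]. Appendix B shares their idea of nested scales, but each pointer is now a sum of shares held by many sites.

For parallel sorting, Harsh, Kale and Solomonik [6] use $r$ phases of sampling and histogramming with $O(m(\log m/\epsilon)^{1/r})$ probes each. Since every site counts every probe, this costs $\tilde O(mk\epsilon^{-1/r})$ in our model. Yang, Harsh and Solomonik [18] proved that, at constant $\epsilon$, $\Theta(\log^*m)$ rounds are necessary and sufficient for comparison-based methods with $O(m)$ keys per round. Both works assume distinct keys, which sorting can arrange by breaking ties.

Konrad [10] studied contiguous partition of a weight sequence that arrives in key order, and proved one-pass lower bounds. We know of no earlier polynomial lower bound on the number of rounds for range partition.

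Our proofs use three published results, stated where they are needed: a density bound [14], message compression [7] and round-preserving lifting [3]. Lemma 7 is a variant of the distributed data processing inequality of Braverman et al. [1]. Counting influences through the norm of a restriction is in the spirit of O'Donnell and Servedio [13]. The backward walk of Appendix C.1 is the standard dual of coalescing walks [15]. Lower bounds for unrestricted pointer chasing [12] do not cover our nondecreasing maps.

## 6. CONCLUSION

With light keys, $r$ rounds reduce the factor $1/\epsilon$ in the cost of range partition to $\epsilon^{-1/r}$, and no further. With keys only a constant factor heavier and $m\ge\epsilon^{-2}$, they save at most a factor $\tilde O(r^2)$.

Three questions remain. We have not determined the exact dependence on $r$ for repeated keys beyond polylogarithmically many rounds. Theorem 2 leaves a gap when $m$ is much smaller than $\epsilon^{-2}$. Finally, we have located the transition in $\phi$ only up to a constant factor.

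## APPENDIX

## A. UPPER BOUNDS

**One sampling step.** Consider the SAMPLE and MERGE steps with error parameter $e$ and spacing $h=\max\{1,\lfloor e/\sqrt{kL}\rfloor\}$. Each site's contribution to $\hat R(x)$ is unbiased and lies in an interval of length $h$. It is exact if $h=1$. By Hoeffding's inequality, $|\hat R(x)-R(x)|\le e$ except with probability $2\exp(-2L)$.

A union bound makes this hold for all $x$ and all steps, except with a probability too small to affect the expected cost. If the interval contains $n'$ items, at most $k+2n'\sqrt{kL}/e$ of them are sent.

**Theorem 1 for $k\le\epsilon^{-2}$.** We may assume $r\le\lceil\log_2(1/\epsilon)\rceil$. Let $x^*$ be the least key with $R(x^*)\ge\rho$. The definition of NARROW gives, by induction, that after round $l$
$$lo\le x^*\le hi,\qquad R(lo)\ge\rho-2e_l,\qquad R(hi-1)<\rho+2e_l .$$
Hence fewer than $4e_l$ items lie strictly between $lo$ and $hi$. Every round, including the first, therefore sends $O(m(k+\sqrt{kL}\,\epsilon^{-1/r}))$ keys and counts.

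At the end, $R(lo-1)<\rho\le R(lo)+\epsilon n/(2m)$, so $lo$ is an approximate quantile for any input. If $\phi\le\epsilon/(2m)$, then also $R(lo)<\rho+\epsilon n/(2m)$, and the partition is $\epsilon$-accurate.

**Theorem 2 for $k\le\epsilon^{-2}$.** Run one sampling step on the whole domain with $e=\epsilon\hat n/(16m)$. The size of every range is estimated within $\epsilon n/(4m)$. Output a partition that minimizes the largest estimated size. Comparison with the promised partition shows that it is $\epsilon$-accurate. The cost is $\tilde O(m\sqrt k/\epsilon)$.

**Both theorems for $k>\epsilon^{-2}$.** Send each item independently with probability $\min\{1,mL/(\epsilon^2\hat n)\}$. By Chernoff bounds, every range of $n'$ items is estimated within $(\epsilon/8)\max\{n',n/m\}$. Minimizing the largest estimate again gives an $\epsilon$-accurate partition. The cost is $\tilde O(k+m/\epsilon^2)=\tilde O(m\kappa)$. □

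## B. LOWER BOUND FOR LIGHT KEYS

### B.1 Preliminaries

In both lower bounds, the *transcript* $\Pi$ is the sequence of replies. All information quantities are conditioned on the shared coins. The entropy of $\Pi$ is at most the cost. For fixed coins, the inputs that produce a given transcript, or a given prefix of rounds, form a product set. Independent inputs thus stay independent when we condition on it.

We describe inputs by profiles. A *profile* is a piecewise linear bijection $G$ of $[0,\Lambda]$, for an integer $\Lambda$, with slopes in $[1/2,3/2]$. At resolution $N$, a site with profile $G$ holds $N\Lambda$ items, at the positions $G^{-1}((h-1/2)/N)$ for $h\in[N\Lambda]$. We measure ranks in units of $kN$ items. If $F$ is the average of the $k$ profiles, the rank of position $x$ is within $1/(2N)$ of $F(x)$.

In this appendix, $\Lambda=m$ and $N=\lceil2/\epsilon\rceil$. An item of site $j$ at position $x$ has key $(\lceil2Nx\rceil,j)$, in lexicographic order. These keys are distinct, and $1/n\le\epsilon/(2m)$. A boundary $(a,j)$ has position $y=a/(2N)$, and its rank is within $\epsilon$ of $F(y)$.

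PROPOSITION 1. *There is a constant $c_0>0$ with the following property. If $K$ and $s$ are integers with $4\le K\le k/2$, $s\ge1$ and $s\sqrt K\le c_0\epsilon^{-1/r}/r^2$, then every $r$-round protocol costs $\Omega(mKs/r^3)$. The bound for $r=s=1$ holds for protocols with any number of rounds.*

To deduce Theorem 1, take $K=\min\{\lfloor k/2\rfloor,\lfloor c_0^2/\epsilon^2\rfloor\}=\Theta(\kappa)$. The last sentence gives $\Omega(m\kappa)$. The largest admissible $s$ gives the second term. If no $s\ge1$ is admissible, the second term is $O(m\kappa)$.

### B.2 The Hard Distribution

Let $\tau=1/(300r)$ and $\Gamma=c_1r^2$ for a large integer constant $c_1$. Put $q=\lceil s\sqrt K/\tau^2\rceil$ and
$$A_0=\frac1{32},\qquad \ell_i=\frac{A_0}{sq^{i-1}},\qquad A_i=\tau^2\ell_i\qquad(i\in[r]).$$
If $c_0$ is small enough, then $2048\,\Gamma\epsilon\,q^r\le\tau$. Consequently
$$\ell_{i+1}\le\frac{A_i}{s\sqrt K},\qquad 64\,\Gamma\epsilon\sqrt K\le\tau A_r. \tag{1}$$

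There are $B=\lfloor m/2\rfloor$ *blocks* $[2b-2,2b]$, $b\in[B]$. Each is tiled by *level-$i$ cells* of length $\ell_i$, for every $i\in[r]$. For a level-$i$ cell $v$, let $\psi_v$ be zero outside $v$, rise linearly to 1 over a length $\tau\ell_i$ at each end, and equal 1 in between. Define $\psi_b$ likewise for block $b$, with ramps of length $1/4$.

Players $1,\dots,K$ each control $\lfloor k/(2K)\rfloor$ sites. Together they control a fraction $\omega\in[1/4,1/2]$ of the sites, and player 0 controls the rest. Player 0 has a number $\theta_b$ for each block. Player $j\ge1$ has a *share* $X_{j,v}$ for each cell. All these numbers are independent and uniform on $[0,1]$.

The sites of player 0 and of player $j$ have the respective profiles
$$x-\frac{A_0}{1-\omega}\sum_b\theta_b\psi_b(x)\qquad\text{and}\qquad x-\frac1\omega\sum_{i=1}^rA_i\sum_{v\text{ of level }i}X_{j,v}\psi_v(x).$$
Their slopes differ from 1 by at most $1/4$ and $4r\tau$. Writing $\bar X_v=\frac1K\sum_jX_{j,v}$, we have
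$$F(x)=x-A_0\sum_b\theta_b\psi_b(x)-\sum_iA_i\sum_{v\text{ of level }i}\bar X_v\psi_v(x).$$

### B.3 Exposed Shares

Order each player's shares by level, and from left to right within a level. Let $\Pi_i$ be the transcript of the first $i$ rounds.

A level-$i$ share $X_{j,v}$ is *exposed* if its law, given the coins, $\Pi_i$ and the earlier shares of player $j$, is more than $\tau$ from uniform in total variation. Let $E_j^i$ count the exposed level-$i$ shares of player $j$, and put $E=\sum_{i,j}E_j^i$. For a protocol of cost $C$, Pinsker's inequality and the chain rule give
$$\mathbf E[E]\le rC/\tau^2. \tag{2}$$

By the product structure, the set of exposed level-$i$ shares of player $j$ is determined by the coins, $\Pi_{i-1}$ and that player's own input. Call a cell *spoiled* if more than $K/2$ of its shares are exposed.

LEMMA 1. *Let $Y_1,\dots,Y_K$ be independent, and let at least $K/4$ of them be within $\tau$ of uniform on $[0,1]$ in total variation. Their average lies in a set of measure $\lambda$ with probability at most $2\tau+8\sqrt K\lambda$.*

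PROOF. We use [14, Theorem 1.2]: if $h$ independent variables have densities at most $M$, their sum has density at most $\sqrt2M/\sqrt h$.

Each nearly uniform variable is a mixture in which its overlap with the uniform law has weight at least $1-\tau$ and density at most 2. By Markov's inequality, with probability at least $1-2\tau$, at least half of these variables are drawn from that component. Conditionally on the components, the total sum then has density at most $8/\sqrt K$. □

### B.4 Hitting Prescribed Targets

Fix targets $t_b$ with $|t_b-(2b-1)|\le0.55$. Say that a protocol *hits* them if it outputs positions $y_b$ with $|F(y_b)-t_b|\le2\Gamma\epsilon$ for all $b\in[B]$.

Suppose that $C\le\tau^3BKs/10$. By (2), the event $\mathcal G=\{E\le r\tau BKs\}$ has probability at least $0.9$. This event does not depend on the targets.

LEMMA 2. $\mathbf P[\text{hit}]\le0.09$ *and* $\mathbf P[\text{hit}\cap\mathcal G]\le e^{-B/(5r)}$.

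PROOF. Define $x_b^0=t_b+A_0\theta_b$. Let $v_b^i$ be the level-$i$ cell containing $x_b^{i-1}$, and put $x_b^i=x_b^{i-1}+A_i\bar X_{v_b^i}$.

Call block $b$ *regular* if every $x_b^{i-1}$ is at least $2\tau\ell_i$ from the ends of $v_b^i$. Since $0\le x_b^r-x_b^{i-1}\le2A_i\le\tau\ell_i$, in a regular block $\psi_b$ and all the $\psi_{v_b^i}$ equal 1 at $x_b^r$. Hence $F(x_b^r)=t_b$, and a hit implies $|y_b-x_b^r|\le4\Gamma\epsilon$.

Call the block *alive at level $i$* if none of $v_b^1,\dots,v_b^i$ is spoiled. We use three counts.

- $Z^0$ counts the irregular blocks.
- $Z_j^i$ counts the blocks alive at level $i-1$ for which $X_{j,v_b^i}$ is exposed.
- $Z^*$ counts the blocks alive at level $r$ with $|y_b-x_b^r|\le4\Gamma\epsilon$.

A block whose first spoiled cell has level $i$ is counted in $Z^i_j$ for more than $K/2$ players. A hit therefore implies
$$B\le Z^0+Z^*+\frac2K\sum_{i,j}Z_j^i. \tag{3}$$

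Say that $\mu$ *controls* $Z$ if $\mathbf EZ\le\mathbf E\mu$ and $\mathbf Ee^{Z-2\mu}\le1$. This holds if, after a conditioning that fixes $\mu$, the count $Z$ is a sum of successively revealed indicators whose conditional probabilities are bounded by fixed numbers with sum $\mu$. By convexity, control is preserved under weighted averages. We condition on the coins throughout.

*The count $Z^0$.* The increments $x_b^i-x_b^{i-1}$ are independent of $\theta_b$, and $\ell_i$ divides $A_0$. Thus $x_b^{i-1}$ is uniform modulo $\ell_i$. The blocks are independent, so $4r\tau B$ controls $Z^0$.

*The count $Z_j^1$.* Condition on the input of player $j$. This fixes that player's exposed level-1 shares. If $e_b$ of them are in block $b$, then $v_b^1$ is one of their cells with probability at most $e_b/s$, independently across blocks.

*The count $Z_j^i$ for $i\ge2$.* Condition on $\Pi_{i-1}$, on $\theta$, on the entire input of player $j$, and on all shares of levels below $i-1$. This fixes the cells $v_b^{i-1}$ and the exposed level-$i$ shares of player $j$. Let $e_b$ of these shares be in block $b$.

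Reveal the remaining level-$(i-1)$ shares from left to right. On reaching $v_b^{i-1}$, we know whether block $b$ is alive at level $i-1$. If it is, at least $K/2-1\ge K/4$ of the other players have an unexposed share there. By the product structure, these shares are conditionally independent and within $\tau$ of uniform. Lemma 1 and (1) bound the probability that the block is counted by
$$2\tau+8\sqrt K\,e_b\ell_i/A_{i-1}\le2\tau+8e_b/s .$$
Thus $2\tau B+8E_j^i/s$ controls $Z_j^i$ for every $i\in[r]$.

*The count $Z^*$.* Condition on $\Pi_r$, on $\theta$ and on the shares of levels below $r$. This fixes the outputs. Reveal the level-$r$ shares from left to right. By Lemma 1 and (1), each block is counted with conditional probability at most $2\tau+64\Gamma\epsilon\sqrt K/A_r\le3\tau$. So $3\tau B$ controls $Z^*$.

The weights in (3) sum to $2r+2$. The corresponding weighted sum of the controlling quantities is
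$$M=(8r+3)\tau B+16E/(Ks).$$
Both on $\mathcal G$ and in expectation, $M\le27r\tau B=0.09B$. Markov's inequality gives the first claim. Applied to the exponential of the weighted average, it gives
$$\mathbf P[\text{hit}\cap\mathcal G]\le\exp\left(-\frac{0.82B}{2r+2}\right)\le e^{-B/(5r)}.\qquad\square$$

When $r=s=1$, we may let $\Pi_1$ be the whole transcript of a protocol with any number of rounds. Then $Z_j^1\le E_j^1$ always, so $2\tau B+8E_j^1$ still controls $Z_j^1$. The rest of the proof is unchanged.

### B.5 Proof of Proposition 1

Let $\rho_0=0,\rho_1,\dots,\rho_m=m$ be the ranks of the boundaries of an $\epsilon$-accurate partition. The numbers $i(1+\epsilon)-\rho_i$ are nondecreasing and run from 0 to $m\epsilon$. Define the *pattern* of the partition by
$$a_i=\left\lfloor\frac{i(1+\epsilon)-\rho_i}{\Gamma\epsilon}\right\rfloor .$$
This is a nondecreasing sequence in $\{0,\dots,g\}$, where $g=\lfloor m/\Gamma\rfloor$. There are at most $\binom{m+g}{g}$ patterns.

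A pattern determines the numbers $\hat\rho_i=i(1+\epsilon)-\Gamma\epsilon a_i$, which lie in $[\rho_i,\rho_i+\Gamma\epsilon)$. They start at 0, end at $m$ or above, and rise by at most $1.1$ per step. For block $b$, take the first $i$ with $\hat\rho_i\ge2b-1.55$. Set $t_b=\hat\rho_i$, and let $y_b$ be the position of the $i$-th boundary. Then $|t_b-(2b-1)|\le0.55$ and $|F(y_b)-t_b|\le2\Gamma\epsilon$.

The targets and the chosen indices depend only on the pattern. A successful run therefore hits the targets of some pattern.

If $m<\Gamma$, there is one pattern, and Lemma 2 bounds the success probability by $0.09$. Otherwise, for large $c_1$, the number of patterns is at most $(e(2\Gamma+1))^{m/\Gamma}\le e^{m/(30r)}$. Since $B\ge m/3$, the success probability is at most $0.1+e^{-m/(30r)}\le0.2$. Both cases contradict correctness, so $C>\tau^3BKs/10$. □

## C. LOWER BOUND FOR REPEATED KEYS

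### C.1 Following a Non-Crossing Path

Let $t\ge3$ be odd and let $w\ge1$ be an integer. The input consists of bits $z_{i,c}$, for $i\in[t]$ and $0\le c\le t/w$. Bits with other indices are read as 0. Define
$$y_0=0,\qquad y_i=y_{i-1}+z_{i,\lfloor y_{i-1}/w\rfloor},\qquad f(z)=\mathbf 1[y_t\ge(t+1)/2].$$
Each step is a nondecreasing map. Define the backward walk
$$v_t=(t+1)/2,\qquad v_{i-1}=v_i-z_{i,\lfloor(v_i-1)/w\rfloor}.$$
For every $i$, we have $f=1$ if and only if $y_i\ge v_i$.

A *point* is a pair $(i,y)$ with $i\in[t]$ and $0\le y\le t$. Its bit is $z_{i,\lfloor y/w\rfloor}$. The point is *pivotal* if $y_{i-1}=y$ and $v_i=y+1$.

LEMMA 3. *Fix any subset of the bits, and let the others be independent and uniform. Let $p(i,y)$ be the probability that $(i,y)$ is pivotal. Summing over the points whose bit is not fixed,*
$$\sum p(i,y)^{3/2}\le4\operatorname{Var}(f)\le1 .$$

PROOF. Put $\pi_i(y)=\mathbf P[y_{i-1}=y]$ and $\sigma_i(y)=\mathbf P[v_i=y+1]$. The two events depend on different bits, so $p=\pi\sigma$.

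Let $h_i(y)=\mathbf P[v_i\le y]$. Then $h_i(y_i)$ is the conditional expectation of $f$ given the bits of the first $i$ steps, and hence a martingale. Take an independent copy $y'_i$ of the walk, with the same fixed bits, and put
$$D_i=\mathbf E\,|h_i(y_i)-h_i(y_i')| .$$
We have $D_0=0$ and $D_t=2\operatorname{Var}(f)$.

Conditionally on the past, the absolute difference does not decrease in expectation. Suppose that $y_{i-1}=y'_{i-1}=y$ and the bit of $(i,y)$ is not fixed. The difference then goes from 0 to $h_i(y+1)-h_i(y)=\sigma_i(y)$ with probability $1/2$. Summing over $i$ gives $\sum\pi^2\sigma\le4\operatorname{Var}(f)$.

Apply the same argument to the backward martingale $g_i(v_i)$, where $g_i(v)=\mathbf P[y_i\ge v]$. Here $g_{i-1}(y)-g_{i-1}(y+1)=\pi_i(y)$, and we obtain $\sum\pi\sigma^2\le4\operatorname{Var}(f)$. Finally, $(\pi\sigma)^{3/2}\le(\pi^2\sigma+\pi\sigma^2)/2$. □

LEMMA 4. *Suppose that an algorithm reads at most $Q$ bits in $R$ adaptive batches and computes $f$ with error at most $1/100$ on uniform $z$. Then $Q\ge t^{3/2}/(64wR^2)$.*

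PROOF. We may assume that the algorithm is deterministic. Let $\mathcal W$ be the set of points with $|y-(i-1)/2|\le\sqrt t$. Then $|\mathcal W|\le3t^{3/2}$.

Let $S_i$ be the partial sums of fair 0/1 coins. For uniform $z$,
$$p(i,y)=\mathbf P[S_{i-1}=y,\ S_{t-1}=(t-1)/2].$$
The second event has probability at least $1/\sqrt{2t}$. Conditionally on it, $S_{i-1}$ has mean $(i-1)/2$ and variance at most $t/4$. By Chebyshev's inequality, the expected number of pivotal points in $\mathcal W$ is at least $\frac34t/\sqrt{2t}\ge\sqrt t/2$.

Before each batch, the unread bits are independent and uniform. A batch of $Q_j$ new bits covers at most $wQ_j$ points. By Lemma 3 and Hölder's inequality, it covers at most $(wQ_j)^{1/3}$ pivotal points in conditional expectation. All batches together cover at most $R^{2/3}(wQ)^{1/3}$ in expectation.

At the end, the conditional variance of $f$ is at most the conditional error probability. By Lemma 3, Hölder's inequality and concavity, the expected number of uncovered pivotal points in $\mathcal W$ is at most
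$$(3t^{3/2})^{1/3}(4/100)^{2/3}<\sqrt t/4 .$$
Hence $R^{2/3}(wQ)^{1/3}\ge\sqrt t/4$. □

### C.2 From Queries to Information

Give Alice a string $\alpha_{i,c}\in\{0,1\}^b$ and Bob a string $\beta_{i,c}\in\{0,1\}^b$ for each bit of $z$. Let $z_{i,c}$ be their inner product modulo 2. We cite the following theorem, specialized to inner product, whose discrepancy is at most $2^{-b/2}$.

LEMMA 5 ([3, Theorem 5.1]). *Let $z$ have $n_z\ge2$ bits, and let $b\ge c\log n_z$ for a suitable constant $c$. Consider a protocol with $R$ messages and at most $Q\le2bn_z$ bits. There is a randomized algorithm that reads $O(Q/b+1)$ bits of $z$ in $R$ batches and outputs a transcript. For every $z$, its law is within $2^{-\Omega(b)}$ of the law of the protocol's transcript on a uniformly random $(\alpha,\beta)$ with inner products $z$.*

LEMMA 6. *Let $b$ be at least a large constant times $\log t$. Suppose that a protocol with $R$ messages, and with shared and private coins, computes $f(z)$ from its transcript and the shared coins, with error at most $1/1000$ on uniform $(\alpha,\beta)$. Then*
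$$I(\Pi;\alpha,\beta)+R=\Omega\!\left(\frac{t^{3/2}}{wR^2}\right).$$

PROOF. We use the following result of [7]. For finite random variables $(X,Y)$, a sender holding $X$ can use shared coins and one prefix-free message of expected length $O(I(X;Y)+1)$ to let the receiver sample $Y$ with exactly the correct conditional law.

Apply this to each message, conditionally on the earlier ones. By the chain rule, we obtain an equivalent protocol with $R$ messages and expected length $O(I(\Pi;\alpha,\beta)+R)$. Stop it at $Q$ bits, where $Q$ is 1000 times this bound, and fix its coins. Its error is at most $2/1000$.

If $Q>2bn_z\ge t^2/w$, we are done. Otherwise apply Lemma 5. The inner products of uniform strings are within $n_z2^{-b}$ of uniform in total variation. We thus obtain an algorithm for $f$ with error at most $1/100$, and Lemma 4 applies. □

The next lemma supplies the dependence on the number of sites.

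LEMMA 7. *Let $\zeta$ be a vector of independent uniform signs. For some pairs $(j,l)$, site $j$ receives a sign $\xi_{j,l}$ with mean $\eta\zeta_l$, independently given $\zeta$. If $\eta\le1/4$ or $\eta=1$, then every protocol of cost $C$ has $I(\Pi;\zeta)=O(\eta^2C)$.*

PROOF. The case $\eta=1$ is trivial. Otherwise fix the coins. Let $P_\zeta$ be the law of $\Pi$ given $\zeta$, and let $\zeta^l$ be $\zeta$ with coordinate $l$ flipped.

Flipping $\zeta_l$ multiplies the probability of $\xi_{j,l}$ by
$$\frac{1-\eta\xi_{j,l}\zeta_l}{1+\eta\xi_{j,l}\zeta_l}=1-\frac{2\eta}{1-\eta^2}(\xi_{j,l}\zeta_l-\eta).$$
By the product structure, $P_{\zeta^l}(\Pi)/P_\zeta(\Pi)=\prod_j(1+\Delta_{j,l})$, where
$$\Delta_{j,l}=-\frac{2\eta}{1-\eta^2}\left(\mathbf E[\xi_{j,l}\zeta_l\mid\zeta,\Pi]-\eta\right).$$
We have $\Delta_{j,l}\ge-2/5$ and $\mathbf E[\Delta_{j,l}\mid\zeta]=0$. Pinsker's inequality gives $\mathbf E\Delta_{j,l}^2=O(\eta^2)\,I(\xi_{j,l};\Pi\mid\zeta)$.

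Using $-\ln(1+\Delta)\le-\Delta+\Delta^2$, we obtain
$$I(\Pi;\zeta)\le\sum_lI(\Pi;\zeta_l\mid\zeta_{-l})\le\sum_l\mathbf E\,D(P_\zeta\|P_{\zeta^l})\le O(\eta^2)\sum_{j,l}I(\xi_{j,l};\Pi\mid\zeta).$$
The first inequality uses the independence of the $\zeta_l$, and the second uses convexity of the divergence. The $\xi_{j,l}$ are independent given $\zeta$, so the last sum is at most the entropy of $\Pi$. □

### C.3 Encoding the Path in the Keys

Put $H=\min\{1/\epsilon,\sqrt m\}$. Theorem 1 already gives $C_r(\phi)=\Omega(m\kappa)$. This implies Theorem 2 unless
$$r^2\sqrt k\le H/\log^\gamma m \tag{4}$$
for a large constant $\gamma$. We therefore assume (4), which implies $\kappa=k$.

Let $b=\Theta(\log m)$ be even and sufficiently large, and set
$$P=\lfloor1/(20\epsilon)\rfloor,\qquad D=4b+4,\qquad W=\lfloor P/(10D)\rfloor,\qquad d=DW .$$
Let $t=\Theta(H^2/\log^3m)$ be odd, with a sufficiently small constant. Let $\eta$ be a large constant times $\sqrt{(\log m)/k}$ if that is at most $1/4$, and let $\eta=1$ otherwise. Put $w=\lceil1/\eta\rceil$. By (4), $wD\le P/50$.

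The construction has a number of *segments*, each encoding an independent uniform instance $(\alpha,\beta)$ of Appendix C.2. The first $\lfloor k/2\rfloor$ sites receive noisy copies, as in Lemma 7, of all of Alice's bits. The other sites receive noisy copies of all of Bob's bits.

There are $m^{O(1)}$ bits, and the inner products are within $m^{O(1)}2^{-b}$ of uniform. By Hoeffding's inequality, the following conditions hold except with probability $1/2000$.

- **(G1)** In every segment, $|y_i-i/2|\le W-2$ for all $i$.
- **(G2)** For every bit, the average of its copies divided by $\eta$ is within $1/4$ of its true sign.

We assume both conditions when analyzing the instance.

**A program for one segment.** The program acts on an integer $u$, called the *lag*, which starts at 0. A *step* adds 1 to $u$ if $u$ belongs to a specified set.

Stage $i\in[t]$ starts with $u=D(i-1+y_{i-1})$. Its *cell $c$* is the interval of lags
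$$[\,D(i-1+cw),\ D(i-1+(c+1)w)\,).$$
Run the following steps simultaneously in all even cells, and then simultaneously in all odd cells. Within cell $c$, write $\alpha=\alpha_{i,c}$ and $\beta=\beta_{i,c}$, with bits $\alpha_l$ and $\beta_l$.

1. For each $l\in[b]$: add 1; add $\alpha_l$; add $\beta_l$; add 1 if $u$ is odd.
2. Add 1 if $u\equiv2\pmod 4$; add 1 if $u\equiv3\pmod4$.
3. For each $l\in[b]$: add $1-\alpha_l$; add $1-\beta_l$; add 1 if $u$ is odd.

Part 1 adds $2b+2\sum_l\alpha_l\beta_l$. Since $b$ is even, part 2 adds $2z_{i,c}$. Part 3 adds $2b-2\sum_l\alpha_l\beta_l$. The total is $4b+2z_{i,c}<D$, so $u$ stays in its cell.

Finish the stage by adding 1 four times, and then performing $D$ times the step "add 1 unless $D$ divides $u$". This gives $u=D(i+y_i)$.

After stage $t$, put $u_0=D(3t-1)/2$. Perform $d$ times the step "add 1 unless $u\in\{u_0,u_0+d\}$". By (G1), the final lag is $u_0+df(z)$.

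The program has $T=O(tb)+d$ steps, and $u_0\le T$. A step that uses input bits is a *reading* step. The other steps are *public*.

Give each step of stage $i$ the *centre* $\bar u=3D(i-1)/2$, and give the last $d$ steps the centre $u_0$. By (G1), the lag is always within $P/10$ of the centre. We keep only the cells that meet this window, and restrict all sets to lags within $P/5$ of the centre.

**Keys.** We use the profiles of Appendix B.1, with resolution $N=10^4$. We specify disjoint intervals of positions, called *gaps*, whose endpoints are multiples of $1/4$. All items in a gap share one key. The rest of $[0,\Lambda]$ is divided into intervals of length $1/N$, each forming one key. Keys are ordered by position, and their endpoints are called *cuts*.

A segment starts at an integer position $o$. After $j$ steps, lag $u$ is represented by the position $o+2Pj-u$. For step $j+1$, put $p_0=o+2Pj-\bar u$ and define two zones.

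- The *obstacle zone* has centre $p_0+P$ and radius $P/4$. For each lag $u$ that the step can increment, put $a=o+2Pj+P-u$. Insert the gap $(a-1/4,a+1/4)$ for a public step, and the gap $(a,a+1/2)$ for a reading step.
- The *rounding zone* has centre $p_0+2P$ and radius $P/4$. It is filled with unit gaps between consecutive integers.

Successive centres differ by at most $2D$, so all zones are disjoint.

**Profiles.** The profiles are the identity except in the obstacle zones of reading steps. In such a step, each participating cell is incremented when one literal is true, namely an input bit or its negation.

Let $\psi$ equal 1 on the smallest interval containing the cell's gaps, and fall linearly to 0 over a length $2w$ on each side. Only cells of one parity participate, so these functions have disjoint supports inside the zone.

Suppose that $k'\ge k/3$ sites hold copies of the literal. Each subtracts
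$$\frac{k}{4\eta k'}\,\xi\,\psi(x)$$
from its profile, where $\xi$ is its noisy copy of the literal's sign, with $+1$ meaning true. This changes the slope by at most $3/8$. By (G2), the average profile $F$ shifts the cell's gaps by $-1/4\pm1/16$ if the literal is true, and by $1/4\pm1/16$ if it is false.

For a capacity $P'$, the *greedy partition* repeatedly moves to the last cut whose rank exceeds the current rank by at most $P'$. It uses the fewest ranges among all partitions of that capacity.

LEMMA 8. *For every $P'\in[P+1/1000,\,P+1/20]$, two greedy ranges carry out one step of the program.*

PROOF. Cuts in rounding zones have exactly integer ranks. Suppose that the current cut has integer rank $p$ and represents lag $u$.

If the step does not increment $u$, then $p+P$ is at distance at least $3/16$ from the image under $F$ of every gap. Outside gaps, consecutive cuts differ in rank by at most $3/N$. The next greedy cut therefore has rank in $[p+P,\,p+P+1/20]$, and the one after it is $p+2P$.

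If the step increments $u$, then the image of a gap extends between $3/16$ and $5/16$ on each side of $p+P$. The next greedy cut is the left end of this gap, with rank in $[p+P-3/8,\,p+P-1/8]$. The one after it is $p+2P-1$. □

**Ending a segment.** After the program, the greedy cut is at $p=o+2PT-u_0$ if $f=0$, and at $p-d$ if $f=1$. Put $o'=p+(P-d-1)P$. Continue the unit gaps up to $o'+2$, but delete the cuts
$$p-d+P+j(P-1),\qquad 0\le j<P-d,$$
merging the two adjacent gaps each time.

No deleted cut is congruent to $p$ modulo $P$. From $p$, the greedy partition thus reaches $o'$ in $P-d-1$ ranges. From $p-d$, it advances by $P-1$ each time and reaches $o'$ in $P-d$ ranges. The next segment starts at $o'$.

A segment therefore uses $\nu+f$ greedy ranges, where $\nu=2T+P-d-1$. Its length is $\nu P-u_0\ge\nu(P-1)$.

**The whole instance.** Since $m\ge100/\epsilon$, we have $P\le m/2000$, and the choice of $t$ gives $\nu+P\le m/100$. Use
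$$S=\left\lfloor\frac{m}{100(\nu+P)}\right\rfloor\ge1$$
segments, with values $f_1,\dots,f_S$. Since $P\le H^2$, we have $St=\tilde\Omega(m)$.

For a parameter $\sigma\in\{0,\dots,S\}$, append a final stretch of unit gaps of length $(m-S\nu-\sigma)P$, keeping the last deleted cut deleted. The total length then satisfies
$$P-1/100\le\Lambda/m\le P .$$
For every capacity in Lemma 8, the greedy partition has $m+\sum_sf_s-\sigma$ ranges.

All sites hold the same number of items. Every key has size at most 2, so its frequency is at most $2/\Lambda\le50\epsilon/m$. Since $1/21\le\epsilon P\le1/20$, we also have
$$P+\frac1{1000}\le\left(1+\frac\epsilon2\right)\frac\Lambda m\qquad\text{and}\qquad(1+\epsilon)\frac\Lambda m\le P+\frac1{20}.$$
Thus the promise of Definition 1 holds if $\sigma\ge\sum_sf_s$. If $\sigma<\sum_sf_s$, no $\epsilon$-accurate partition exists.

LEMMA 9. *If $\sigma=\sum_sf_s$, the boundary ranks of any $\epsilon$-accurate partition determine $f_1,\dots,f_S$.*

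PROOF. Let $g_i$ be the $i$-th greedy cut for capacity $P+1/20$. This greedy partition has exactly $m$ ranges. Segment $s$ ends at a fixed position $o_s$, and $o_s=g_{n_s}$ for $n_s=s\nu+f_1+\dots+f_s$.

By induction, the $i$-th boundary of an accurate partition has rank at most that of $g_i$. So at least $n_s$ boundaries have rank at most $o_s$. If boundary $n_s+1$ also did, the same induction would show that the last range ends no later than $g_{m-1}$, before the end of the data. Hence exactly $n_s$ boundaries have rank at most $o_s$. □

### C.4 Proof of Theorem 2

Suppose that an $r$-round protocol has cost $C$. For a given $\sigma$, the sites can build their inputs from their noisy bits, and $\hat n=kNmP$ is a valid estimate of $n$.

Run $O(\log m)$ independent copies of the protocol in parallel. In one further round, compute the exact ranks of all proposed boundaries, at a cost of $O(mk\log m)$ bits per copy. With high probability, this finds a verified accurate partition exactly when $\sigma\ge\sum_sf_s$.

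Binary search finds the least such $\sigma$, and Lemma 9 then recovers every $f_s$. Including the failure of (G1) or (G2), the error is at most $1/1000$. The combined protocol has $O(r\log m)$ rounds and cost
$$C'=O\big((C+mk\log m)\log^2m\big).$$
Since $C=\Omega(mk)$ by Theorem 1, we have $C'=O(C\log^3m)$.

By Lemma 7, its transcript carries $O(\eta^2C')$ bits of information about all of Alice's and Bob's strings. The segments are independent, so for some segment it carries $O(\eta^2C'/S)$ bits about that segment's pair $(\alpha,\beta)$.

Alice and Bob can now compute $f$ for this segment. Each privately draws their own strings for the other segments and the noise for their own sites, and announces the replies of those sites. Both can simulate the coordinator. This takes $R=O(r\log m)$ messages, so Lemma 6 gives
$$\frac{\eta^2C'}S+R=\Omega\!\left(\frac{t^{3/2}}{wR^2}\right).$$

We have $w=O(\sqrt k)$ and $t=\Theta(H^2/\log^3m)$. By (4) with $\gamma$ large, the right-hand side exceeds $2R$. Finally, $\eta^2w=O(\sqrt{(\log m)/k})$ and $St=\tilde\Omega(m)$, so
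$$C'=\Omega\!\left(\frac{St\cdot\sqrt t}{\eta^2wR^2}\right)=\tilde\Omega\!\left(\frac{m\sqrt k\,H}{r^2}\right).$$
The same bound holds for $C$, and together with $C=\Omega(m\kappa)$ it proves the theorem. □
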